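# Iterative Trimmed Loss Minimization with Bad Labels: The Price of Trimming Too Much

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative trimmed loss minimization (ITLM) repeatedly refits a model to the fraction $\alpha$ of samples with the smallest loss. Its regression theory, and the classification experiments that introduced it, take $\alpha$ below the clean fraction $\alpha^\star$. We ask what this safety margin costs in classification. For a halfspace with $d$ Gaussian features and $n$ randomly flipped labels, the cost is exponential in sample size. For any fixed $\alpha$ below the clean rate, ITLM over a fixed ball ends at angle $(1+o(1))\,\tau/\sqrt{\log(n/d)}$ from the ground truth, even when started at the ground truth. The constant $\tau$ is explicit and does not depend on the loss. With early stopping, the error grows linearly in the number of rounds until it reaches this level. In contrast, for $\alpha\ge\alpha^\star$ logistic ITLM has a nearly parametric rate, and at $\alpha=\alpha^\star$, over a large ball, it attains the minimax rate $d/n$ up to logarithms.

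## 1 Introduction

Shen and Sanghavi [SS19a] proposed ITLM as a generic way to train on tainted data. Their guarantees concern regression and require $\alpha<\alpha^\star$. In their label-noise experiments they set $\alpha$ five percentage points below $\alpha^\star$. This seems the cautious choice, since it only sacrifices a few clean samples. We ask whether it is harmless in classification, and on which side of $\alpha^\star$ one should err.

The answer rests on one **observation**. In regression, a small loss means that a sample lies *near* the fitted hyperplane. In classification, it means that the sample lies *far* from it. Trimming too much therefore empties a slab around the current decision boundary. The retained samples then agree with the true labels for *every* classifier near the truth, so they exert almost no pull toward it. Sampling noise, which would otherwise cause an error of order $\sqrt{d/n}$, keeps pushing the iterate in one direction until the true boundary starts to cut the retained data.

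**Our contributions** are as follows.

**(a)** In **Section 3**, we show that no loss function rescues the exact trimmed loss estimator. With $\alpha$ below the clean rate, its error is at least of order $1/\sqrt{d+\log n}$.

**(b)** In **Section 5.1**, we find the sharp error $\tau/\sqrt{\log(n/d)}$ of ITLM for smooth convex losses, whenever $n/d\to\infty$. Reaching angle $\varphi$ thus takes $d\exp((1+o(1))\tau^2/\varphi^2)$ samples. We also give the full error curve of early-stopped ITLM.

**(c)** In **Section 5.2**, we show that logistic ITLM with $\alpha=\alpha^\star+\Delta\ge\alpha^\star$ has error $\tilde O(\sqrt{d\Delta/n}+d/n)$ over a large ball. Choosing $\alpha$ by training error gives $\tilde O(d/n)$ without knowledge of the noise rate.

**Notations** The standard normal density and upper tail are $\gamma$ and $\bar\Phi$, and $g\sim\mathcal N(0,1)$. The population and empirical laws are $\mathbb P$ and $\mathbb P_n$, and we also use these symbols for expectations. For a unit vector $u$, $\Pi_u$ is the projection onto $u^\perp$. We write $a_\pm=\max\{\pm a,0\}$ and $a\vee b=\max\{a,b\}$. The letter $K$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

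## 2 Related Work

**Trimmed regression** ITLM extends least trimmed squares [Rou84] and its concentration steps [RV06]. Guarantees for robust and mixed regression appear in [BJK15, SS19a, SS19b]. The strongest results we know for generalized linear models are those of Awasthi, Das, Kong and Sen [ADKS22]. They treat adversarial corruptions, deliberately trim more than the corrupted fraction, and bound the error in terms of that fraction. Their bounds do not vanish at a fixed noise rate. Our bound on the number of rounds uses their argument that a large gradient forces the loss to decrease.

**Trimming with binary labels** The closest earlier observation is due to Čížek [Číž08]. He notes that trimming separates binary data, so that the unconstrained trimmed likelihood does not identify the parameter, and he proposes a different estimator. In our model the direction is identified and the norm-constrained estimator is consistent. What fails is the rate. We know of no earlier convergence rate for ITLM on either side of $\alpha^\star$ in this model.

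**Retraining and data selection** Retraining on predicted labels can improve accuracy when the classes have a margin [DDE+25]. The value of keeping hard examples is studied in [SGS+22], and two-stage training in [CL26]. We follow a classifier that selects its own data for arbitrarily many rounds.

**Noisy halfspaces** Error of order $d/n$ is the best possible even without noise [Lon95]. Algorithms designed for the problem attain it up to logarithms [YZ17, DDK+23]. They concentrate on a band around the current boundary [ABL17], and stationary points of suitable nonconvex losses are also known to be accurate [DKTZ20]. The rate in (c) is therefore not new. What is new is that plain ITLM attains it, with trimming supplying the localization.

## 3 Setup and (Exact) Trimmed Loss Estimator

Let $d\ge2$ and $\|\theta^\star\|=1$. The samples are i.i.d., with

$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\xi_i\,\mathrm{sign}(x_i^\top\theta^\star).$$

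The signs $\xi_i$ are independent of the features and equal $-1$ with a fixed probability $\eta\in[0,1/2)$. Put $p=1-\eta$, $\rho=1-2\eta$ and $z_i=y_ix_i$. The fraction of clean samples is $\alpha^\star=p+O_P(n^{-1/2})$.

We measure error by the angle $\varphi(\theta)$ between $\theta$ and $\theta^\star$, with $\varphi(0)=\pi/2$. The test error on clean labels is $\varphi(\theta)/\pi$.

For a non-increasing loss $\ell$ and $k=\lfloor\alpha n\rfloor$, define

$$L_S(\theta)=\frac1n\sum_{i\in S}\ell(\theta^\top z_i),\qquad L(\theta)=\min_{|S|=k}L_S(\theta).$$

The minimum is attained at a *top set* of $\theta$, meaning a set of $k$ samples with the largest margins $\theta^\top z_i$. A trimmed loss (TL) estimator is a minimizer of $L$ over a compact set $\mathcal B$. For $0<\alpha<p$, define $\tau>0$ by

$$2p\,\bar\Phi(\tau)=\alpha .$$

This is the half-width of the slab that trimming empties at $\theta^\star$.

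**Theorem 1 (any loss).** *Fix $0<\alpha<p$ and an integer $J\ge2$. Let $\ell$ be continuous and non-increasing, and let $\mathcal B$ be compact and rotation invariant. Both may depend on $n$. With probability at least $1-1/J-o(1)$ as $n\to\infty$, some TL estimator satisfies*

$$\varphi(\hat\theta)\ge\frac{\tau}{(4J+4)\,(\sqrt d+2\sqrt{\log n})}.$$

## 4 Iterative Trimmed Loss Minimization

From now on $\mathcal B=\{\theta:\|\theta\|\le R\}$.

> **Algorithm 1 (ITLM [SS19a]).** Given $\theta_0\ne0$, repeat for $t=0,1,\dots$:
> 1. Let $S_t$ be a top set of $\theta_t$.
> 2. Let $\theta_{t+1}$ be a minimizer of $L_{S_t}$ over $\mathcal B$.

The default $\theta_0$ is the fit to all samples.

**Definition 2.** A loss is *regular* if it is convex and continuously differentiable, and $w=-\ell'$ takes values in $(0,1]$. A point $\theta$ is a *fixed point* if it minimizes $L_S$ over $\mathcal B$ for one of its own top sets $S$.

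The logistic loss and the linear loss $\ell(m)=-m$ are regular. Almost surely no nonempty subset of the $z_i$ sums to zero, so iterates and fixed points are nonzero.

Every TL estimator is a fixed point. So is every iterate after finitely many rounds. Indeed, $\min_{\mathcal B}L_{S_t}$ is non-increasing in $t$ and takes finitely many values, and whenever it is the same at $t$ and $t+1$, the point $\theta_{t+1}$ is fixed.

The experiments of [SS19a] also use re-initialization and early stopping. We study the simplest such update, which restarts at the origin and takes one full gradient step. For every regular loss this gives $\theta_{t+1}\propto\sum_{i\in S_t}z_i$. We call it *early-stopped ITLM*.

## 5 Theoretical Guarantees for Linear Classifiers

For $\delta\in(0,1/2)$, put

$$\varepsilon=\sqrt{\frac{d+\log(1/\delta)}{n}},\qquad \lambda=\varepsilon\log^{3/2}(e^3/\varepsilon^2).$$

We assume that $\varepsilon$ is below a small constant. Let $\mathcal E$ be the event of Lemma 10, which has probability at least $1-\delta$. The first lemma describes one round.

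**Lemma 3 (one round).** *Let $\ell$ be regular and $r\ge0$. Let $u$ be a unit vector with angle $\varphi$, let $S$ be a top set of $u$, and put $s=\min_{i\in S}u^\top z_i$. On $\mathcal E$, the vector $D=-\nabla L_S(ru)$ satisfies*

$$\Pi_uD=Fv+\Pi_uN+O(\lambda^2).$$

*Here $v=(\theta^\star-u\cos\varphi)/\sin\varphi$ is the unit tangent toward $\theta^\star$, with $Fv=0$ if $\sin\varphi=0$, and*

$$F=\sqrt{2/\pi}\;\rho\sin\varphi\;\mathbb E\big[w(rg\sin\varphi)\,\mathbf 1\{g\sin\varphi\ge s\}\big],$$

$$N=(\mathbb P_n-\mathbb P)\big[w(ru^\top z)\,\mathbf 1\{u^\top z\ge s\}\,z\big],\qquad\|N\|\le K\varepsilon .$$

**Remark** The restoring force $F$ always points toward $\theta^\star$, but its size depends on the sign of the threshold $s$. For small $\varphi$, it is of order $\varphi$ when $s<0$, and roughly $e^{-s^2/2\varphi^2}$ when $s>0$.

The second lemma keeps the iterates away from $-\theta^\star$.

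**Lemma 4.** *Let $\ell$ be regular and $k/n\in[c_0,1-c_0]$. If $\varepsilon\le\varepsilon_0(\eta,c_0)$, the following hold on $\mathcal E$ for every $R$. The default $\theta_0$ has angle at most $3\pi/5$. If $\varphi(\theta_0)\le3\pi/5$, all ITLM iterates have angle at most $2\pi/3$. So does every TL estimator.*

### 5.1 Keeping fewer samples than are clean

Here $0<\alpha<p$ is fixed and $n/d\to\infty$, with $d$ bounded or not. Put

$$\varphi_\infty=\frac{\tau}{\sqrt{\log(n/d)}}.$$

**Theorem 5 (fixed points).** *Fix $R$ and a regular loss. There is a random vector $\nu$, uniform on the unit sphere of $(\theta^\star)^\perp$, such that uniformly over all fixed points with $\varphi(\theta)\le2\pi/3$,*

$$\frac{\theta}{\|\theta\|}=\theta^\star+\varphi_\infty\,(\nu+o_P(1)).$$

*In particular, the TL estimator has error $(1+o_P(1))\varphi_\infty$. So does ITLM run to a fixed point from any $\theta_0$ with $\varphi(\theta_0)\le 3\pi/5$.*

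**Remark** The theorem covers $\theta_0=\theta^\star$, and it covers $\eta=0$, where no label is wrong. The limit is a nonzero constant on the scale $1/\sqrt{\log(n/d)}$, so there are no accurate fixed points for a lucky run to find.

**Theorem 6 (error by round).** *Run early-stopped ITLM from any $\theta_0$ with $\varphi(\theta_0)=O_P(\sqrt{d/n})$, such as $\theta^\star$ or $\sum_{i\le n}z_i$. Uniformly over all $t\ge1$,*

$$\varphi(\theta_t)=(1+o_P(1))\min\{t\sigma,\ \varphi_\infty\}+O(\varphi(\theta_0)),\qquad \sigma=\frac{\sqrt\alpha}{2p\,\gamma(\tau)}\cdot\frac{\chi}{\sqrt n},$$

*where $\chi^2$ is a chi-squared variable with $d-1$ degrees of freedom that does not depend on $t$.*

**Remark** The error grows like $t$ rather than $\sqrt t$, because every round meets the same sampling noise. A bounded number of rounds retains the rate $\sqrt{d/n}$. The damage comes from iterating.

### 5.2 Keeping at least as many samples as are clean

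**Theorem 7.** *Let $\ell$ be the logistic loss and $\eta>0$. For each $c_0>0$ there are $C$ and $\varepsilon_0$, depending only on $\eta$ and $c_0$, such that the following holds on $\mathcal E$ when $\varepsilon\le\varepsilon_0$. For any $R\ge1$ and $k/n\in[c_0,1-c_0]$, put $\Delta=k/n-\alpha^\star$ and*

$$\bar\varphi=C\Big(\lambda\sqrt{\Delta_++1/R}+\lambda^2+\Delta_-\Big).$$

*Every fixed point with angle at most $2\pi/3$ has angle at most $\bar\varphi$. If $\varphi(\theta_0)\le3\pi/5$, then $\varphi(\theta_t)\le\bar\varphi$ for all but at most $(n/d)^2$ rounds $t\ge1$.*

**Remark** For fixed $R$, the same algorithm has error $\tilde O(\sqrt{d/n})$ at or above $\alpha^\star$, and error of order $1/\sqrt{\log(n/d)}$ at any fixed distance below it. For $R=n$ and $\Delta\ge0$, the bound becomes $\tilde O(\sqrt{d\Delta/n}+d/n)$.

**Corollary 8 (no tuning).** *Let $\eta>0$ and $R=n$. For each $k$ with $n/2\le k\le n$, run logistic ITLM from the default $\theta_0$ for $\lceil(n/d)^2\rceil+1$ rounds. Among all iterates, return one with the fewest training errors. If $\varepsilon\le\varepsilon_0(\eta)$, then with probability at least $1-\delta$ its angle is at most*

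$$C(\eta)\,\lambda^2=\tilde O\Big(\frac{d+\log(1/\delta)}{n}\Big).$$

## 6 Discussion

The safe side of $\alpha^\star$ in regression is the unsafe side in classification. Once the retained set contains no misclassified samples, almost nothing in it locates the boundary. Keeping a thin layer of misclassified samples locates the boundary at nearly the optimal rate.

Our results concern homogeneous halfspaces with isotropic Gaussian features, and Theorems 5 and 6 are asymptotic in $\log(n/d)$. They make no numerical prediction for deep networks. When the classes are separated by a region of low density, the features themselves may hold the boundary in place. We have not determined the sharp constant when $R$ grows with $n$, and the bound of $(n/d)^2$ rounds is probably far from tight.

## Appendix A: Property of the TL Estimator

**Proof of Theorem 1.** We use a packing argument, similar in spirit to bounds on the location of the maximum of a stationary process [SaS13].

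Put $M=\sqrt d+2\sqrt{\log n}$ and $a=\tau/((4J+4)M)$. Place unit vectors $\theta^{(1)},\dots,\theta^{(J)}$ on a great circle at consecutive angles $2a$. Using the same $x_i$ and $\xi_i$, generate labels $y_i^{(j)}$ from each $\theta^{(j)}$. Let $L^{(j)}$ be the resulting trimmed loss.

With probability $1-o(1)$, all $\|x_i\|\le M$, and for each $j$ at least $k$ samples satisfy $y_i^{(j)}x_i^\top\theta^{(j)}\ge\tau/2$. The latter holds because $2p\bar\Phi(\tau/2)>\alpha$. Work on this event.

Let $\theta$ make an angle less than $a$ with $\theta^{(j)}$, and put $u=\theta/\|\theta\|$. Every sample in a top set of $u$ under the labels $y^{(j)}$ has $y_i^{(j)}x_i^\top u\ge\tau/2-Ma$. Since $\|u-\theta^{(l)}\|\le2Ja$, for every $l$ we get

$$y_i^{(j)}x_i^\top\theta^{(l)}\ge\tau/2-(2J+1)Ma>0 .$$

These samples thus receive the same label under all $J$ ground truths. Hence $L^{(l)}(\theta)\le L^{(j)}(\theta)$.

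Let $E_j$ be the event that all minimizers of $L^{(j)}$ make an angle less than $a$ with $\theta^{(j)}$. Suppose that $E_j$ and $E_l$ both hold with $j\ne l$, and take minimizers $\hat\theta_j,\hat\theta_l$. Then

$$L^{(l)}(\hat\theta_j)\le L^{(j)}(\hat\theta_j)\le L^{(j)}(\hat\theta_l)\le L^{(l)}(\hat\theta_l).$$

So $\hat\theta_j$ minimizes $L^{(l)}$, although its angle to $\theta^{(l)}$ exceeds $a$. This contradicts $E_l$.

The $E_j$ are therefore disjoint on an event of probability $1-o(1)$. By rotation invariance they are equally likely, so each has probability at most $1/J+o(1)$. ∎

## Appendix B: Supporting Lemmas

The vector $z$ has density $2\gamma_d(z)\,(\eta+\rho\mathbf 1\{z^\top\theta^\star>0\})$, where $\gamma_d$ is the standard Gaussian density. In particular, $\Pi_{\theta^\star}z$ is standard Gaussian on $(\theta^\star)^\perp$ and independent of $z^\top\theta^\star$.

**Lemma 9.** *Let $u$ be a unit vector with angle $\varphi\in(0,\pi)$, let $v$ be as in Lemma 3, and put $Q(s,\varphi)=\mathbb P(u^\top z\ge s)$.*

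1. *The density of $u^\top z$ lies between $2\eta\gamma$ and $2\gamma$.*
2. *$\partial_\varphi Q=-(\rho/\pi)\exp(-s^2/(2\sin^2\varphi))$. In particular, $Q(0,\varphi)=p-\rho\varphi/\pi$.*
3. *For bounded $h$, $\ \Pi_u\mathbb E[h(u^\top z)z]=\sqrt{2/\pi}\,\rho\sin\varphi\;\mathbb E[h(g\sin\varphi)]\,v$.*

**Proof.** Put $a=u^\top z$ and $b=v^\top z$. Then $z^\top\theta^\star>0$ exactly when $b>-a\cot\varphi$. So $a$ has density $2\gamma(a)(\eta+\rho(1-\bar\Phi(a\cot\varphi)))$, which gives part 1. Differentiating in $\varphi$ and using

$$\gamma(a)\gamma(a\cot\varphi)=(2\pi)^{-1/2}\gamma(a/\sin\varphi)$$

gives part 2. In part 3, the components orthogonal to $u$ and $v$ vanish by symmetry. The component along $v$ is $2\rho\int h(a)\gamma(a)\gamma(a\cot\varphi)\,da$, and the same identity applies. ∎

Define $q(\beta,\varphi)$ by $Q(q(\beta,\varphi),\varphi)=\beta$. The function $Q$ is jointly continuous, and the support of $u^\top z$ is an interval. Hence $q$ is continuous on $(0,1)\times[0,\pi]$. By part 2 it is strictly decreasing in $\varphi$. For $\alpha<p$ we have $q(\alpha,0)=\tau$.

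Let $\mathcal A$ be the class of Boolean combinations of at most four open or closed affine halfspaces. Put $\psi(q)=\sqrt q\,\log^{3/2}(e^3/q)$, which is increasing on $(0,1]$.

**Lemma 10.** *With probability at least $1-\delta$, no affine hyperplane contains more than $d$ of the $z_i$, and the following hold.*

*(a) For all $A\in\mathcal A$,*

$$|(\mathbb P_n-\mathbb P)\mathbf 1_A|+\|(\mathbb P_n-\mathbb P)[z\mathbf 1_A]\|\le K\varepsilon\,\psi(\mathbb P(A)\vee\varepsilon^2).$$

*(b) For all index sets $I$ and unit vectors $v$, with $q=(|I|/n)\vee\varepsilon^2$,*

$$\frac1n\sum_{i\in I}(v^\top z_i)^2\le Kq\log(e/q),\qquad\frac1n\sum_{i\in I}|v^\top z_i|\le Kq\sqrt{\log(e/q)}.$$

**Proof.** The claim about hyperplanes holds almost surely.

For (b), recall that $z_i=\pm x_i$. A $j\times d$ Gaussian matrix has norm at most $\sqrt j+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$. Take $x^2=2(j\log(en/j)+j+\log(2/\delta))$ and a union bound over all $I$. This gives the first inequality, and Cauchy–Schwarz gives the second.

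For (a), we use the following standard consequence of Talagrand's inequality and the local maximal inequality for VC classes (see [GK06]). If a class has VC dimension $V$ and all its sets have probability at most $q$, then with probability at least $1-e^{-x}$,

$$\sup_A|\mathbb P_n(A)-\mathbb P(A)|\le K\big(\sqrt{qH/n}+H/n\big),\qquad H=V\log(e/q)+x.$$

Boolean combinations of five halfspaces have $V=O(d)$. Apply the bound with $q=2^{-j}\ge\varepsilon^2/2$ and $x=j+2+\log(1/\delta)$, and sum the failure probabilities. For all such combinations we obtain

$$|\mathbb P_n(A)-\mathbb P(A)|\le K\varepsilon\,\omega(\mathbb P(A)\vee\varepsilon^2),\qquad\omega(q)=\sqrt q\,\log(e^2/q). \tag{1}$$

This proves the scalar part of (a).

For the vector part, fix a unit vector $v$, put $q=\mathbb P(A)\vee\varepsilon^2$, and write

$$v^\top z=\int_0^\infty\big(\mathbf 1\{v^\top z>a\}-\mathbf 1\{v^\top z<-a\}\big)\,da .$$

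Define $a_0$ by $2e^{-a_0^2/2}=\varepsilon^2$. By (1), the range $a\le a_0$ contributes at most

$$K\varepsilon\int_0^{a_0}\omega\big(\min\{q,2e^{-a^2/2}\}\big)\,da\le K\varepsilon\psi(q),$$

as one sees by splitting the integral at $\sqrt{2\log(2/q)}$.

The range $a>a_0$ contributes at most $K\varepsilon^2$ under $\mathbb P$. By (1), at most $Kn\varepsilon^2\log(e^2/\varepsilon^2)$ samples have $|v^\top z_i|>a_0$. By (b), this range then contributes at most $K\varepsilon\psi(\varepsilon^2)\le K\varepsilon\psi(q)$ under $\mathbb P_n$. ∎

We record two consequences. First, the right side of (a) is at most $K\lambda\sqrt{\mathbb P(A)\vee\varepsilon^2}$. Second, the threshold $s$ of a top set satisfies $\mathbb P_n(u^\top z>s)\le k/n\le\mathbb P_n(u^\top z\ge s)$, so

$$Q(s,\varphi)=k/n+O(\varepsilon). \tag{2}$$

## Appendix C: Proofs for the ITLM Algorithm

**Proof of Lemma 3.** The set $S$ differs from $\{i:u^\top z_i\ge s\}$ by at most $d$ tied samples. By Lemma 10(b), these contribute $O(\lambda^2)$ to $D$. Lemma 9 identifies the tangential part of the population term as $Fv$. Finally,

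$$N=\int_0^1(\mathbb P_n-\mathbb P)[z\mathbf 1_{A_\beta}]\,d\beta,\qquad A_\beta=\{u^\top z\ge s,\ w(ru^\top z)>\beta\}. \tag{3}$$

Since $w$ is monotone, each $A_\beta$ is an intersection of at most two halfspaces. Lemma 10(a) gives $\|N\|\le K\varepsilon$. ∎

**Proof of Lemma 4.** We first show that unit vectors $u,u'$ satisfy

$$\varphi(u)\ge\varphi(u')+\pi/15\quad\Longrightarrow\quad L(ru)>L(ru')\ \text{ for all }r>0. \tag{4}$$

Let $a_j$ and $b_j$ be the $j$th largest margins of $u'$ and $u$. Fix $\beta>0$. By (2), applied at each rank, and the properties of $q$, there is $c(\beta)>0$ such that $a_j-b_j\ge c(\beta)$ for $\beta n\le j\le k$, once $\varepsilon$ is small.

The ranks $c_0n/2\le j\le k$ thus contribute at least $c'n$ to $\sum_j(a_j-b_j)$, for some $c'=c'(\eta,c_0)>0$. By Lemma 10(b), we can choose $\beta\le c_0/2$ so that $\sum_{j<\beta n}(|a_j|+|b_j|)<c'n$. Then every tail sum $\sum_{j=i}^k(a_j-b_j)$ is positive. By convexity,

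$$n\,(L(ru)-L(ru'))\ge r\sum_{j\le k}w(ra_j)(a_j-b_j).$$

The weights $w(ra_j)$ are positive and non-decreasing in $j$, so summation by parts proves (4).

For $t\ge1$, put $r=\|\theta_t\|$ and $u_0=\theta_0/\|\theta_0\|$. Then

$$L(\theta_t)\le L_{S_0}(\theta_1)\le L_{S_0}(ru_0)=L(ru_0).$$

By (4), $\varphi(\theta_t)<\varphi(\theta_0)+\pi/15\le 2\pi/3$. For a TL estimator, apply (4) with $u'=\theta^\star$.

Finally, the default $\theta_0$ has untrimmed loss at most that of the origin, so convexity gives $\theta_0^\top\mathbb P_nz\ge0$. Since $\mathbb P_nz=\sqrt{2/\pi}\,\rho\,\theta^\star+O(\varepsilon)$, we get $\varphi(\theta_0)\le\pi/2+O(\varepsilon)$. ∎

**Proof of Theorem 5.** Fix $\delta$, which may be arbitrarily small, and work on $\mathcal E$. Then $\varepsilon\asymp\sqrt{d/n}$ and $\lambda^2=o(\varepsilon)$. Put $\Lambda=\log(n/d)$. All $o(\cdot)$ terms below are uniform.

**Step I: the noise is nearly constant near $\theta^\star$.** Put $h(m)=w(Rm)\mathbf 1\{m\ge\tau\}$ and

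$$G=\frac1n\sum_{i\le n}h(z_i^\top\theta^\star)\,\Pi_{\theta^\star}z_i,\qquad\nu=G/\|G\|.$$

Given the margins $z_i^\top\theta^\star$, the vector $G$ is isotropic Gaussian on $(\theta^\star)^\perp$, with variance $\mathbb P_n[h^2]/n$ per coordinate. Thus $\nu$ is uniform. Also $\mathbb P_n[h^2]\to\mathbb P[h^2]>0$, so after discarding an event of probability $\delta+o(1)$ we have $\|G\|\asymp\varepsilon$.

Take $r=R$ and any $u$ with $\varphi=o(1)$. By (2), $s=\tau+o(1)$. Chebyshev's inequality for $(u-\theta^\star)^\top z$ and the bounded density of $z^\top\theta^\star$ give

$$\mathbb P\big(\{u^\top z\ge a\}\,\triangle\,\{z^\top\theta^\star\ge a'\}\big)\le K(\sqrt\varphi+|a-a'|)$$

for all $a,a'$. So each $A_\beta$ in (3) differs from its counterpart at $(\theta^\star,\tau)$ by sets in $\mathcal A$ of probability $o(1)$, uniformly in $\beta$.

By Lemma 10(a), $N$ differs from its value at $(\theta^\star,\tau)$ by $o(\varepsilon)$. The projection of that value under $\Pi_{\theta^\star}$ is $G$, and $\|\Pi_u-\Pi_{\theta^\star}\|=o(1)$. Lemma 3 now gives

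$$\Pi_uD=Fv+G+o(\varepsilon). \tag{5}$$

Moreover, for $\varphi>0$,

$$F=\exp\Big(-\frac{\tau^2+o(1)}{2\varphi^2}\Big). \tag{6}$$

For the upper bound, use $F\le\sin\varphi\,\bar\Phi(s/\sin\varphi)$. For the lower bound, restrict the expectation to $s\le g\sin\varphi\le s+1$, where the weight is at least $w(R(s+1))$.

**Step II: fixed points are near $\theta^\star$.** Let $\theta=ru$ be a fixed point with $\varphi\le2\pi/3$. Optimality on the ball gives $\Pi_uD=0$, so $F=O(\varepsilon)$ by Lemma 3.

By (2), $s$ is bounded, and $w(rm)\ge w(R|m|)>0$. So for each $c>0$, $F$ is bounded below by a positive constant when $\varphi\in[c,2\pi/3]$. It follows that $\varphi=o(1)$ and $s=\tau+o(1)>0$. All retained margins are then positive, so $u^\top D>0$, which forces $r=R$.

**Step III: balance.** By (5), $Fv=-G+o(\varepsilon)$. Hence $F=e^{-\Lambda/2+O(1)}$ and $v=-\nu+o(1)$. Comparing with (6) gives $\varphi=(1+o(1))\tau/\sqrt\Lambda$.

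Write $u=\theta^\star\cos\varphi+\nu'\sin\varphi$, with $\nu'$ a unit vector orthogonal to $\theta^\star$. Then $v=\theta^\star\sin\varphi-\nu'\cos\varphi$, so $\nu'=\nu+o(1)$. This proves the expansion. The remaining claims follow from Lemma 4. ∎

**Proof of Theorem 6.** Use Step I above with $w\equiv1$, and put $\mu=2p\gamma(\tau)=\mathbb E[z^\top\theta^\star\,\mathbf 1\{z^\top\theta^\star\ge\tau\}]$. Since $\mathbb P_n[h^2]\to\alpha$, we have $\|G\|/\mu=(1+o_P(1))\sigma$, where $\chi=\|G\|\sqrt{n/\mathbb P_n[h^2]}$. After discarding further events of small probability, we may assume that this holds with $o(1)$ and that $\varphi(\theta_0)=O(\varepsilon)$.

Let $u_t=\theta_t/\|\theta_t\|$, $\varphi_t=\varphi(u_t)$ and $b_t=\Pi_{\theta^\star}u_t$. Suppose that $\varphi_t\le3\varphi_\infty$. Then $D=\mu_tu_t+T$, where $\mu_t=\mu+o(1)$ and $T=\Pi_{u_t}D$ is given by (5). The update is

$$u_{t+1}=\frac{u_t+T/\mu_t}{\sqrt{1+\|T\|^2/\mu_t^2}} .$$

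Since $\Pi_{\theta^\star}v=-b_t\cot\varphi_t$, we obtain

$$b_{t+1}=(1-\kappa_t)\,b_t+\sigma(\nu+o(1)),\qquad 0\le\kappa_t=(1+o(1))\frac{F}{\mu\varphi_t}+O(\varepsilon^2).$$

Here $F/\varphi_t\le\bar\Phi(s/\sin\varphi_t)\le e^{-\Lambda/20}$, with $F/\varphi_t=0$ if $\varphi_t=0$. In particular, $\kappa_t=o(1)$.

Define $c_0=0$, and let $c_t$ follow the same recursion as $b_t$, with the same $\kappa_t$ and the same added vectors. Then $\|b_t-c_t\|\le\varphi_0$. Each $c_t$ is a nonnegative combination of vectors $\nu+o(1)$, so $\|c_t\|=(1+o(1))H_t$, where $H_t=\nu^\top c_t$. Consequently

$$\varphi_t=(1+o(1))H_t+O(\varphi_0),\qquad H_{t+1}-H_t=(1+o(1))\sigma-\kappa_tH_t .$$

Fix $\zeta\in(0,1/2)$, and recall that $\sigma\asymp e^{-\Lambda/2}$. By (6) and the bound on $F/\varphi_t$, we have three facts.

- If $H_t\le(1-\zeta)\varphi_\infty$, then $\kappa_tH_t=o(\sigma)$.
- If $(1+\zeta)\varphi_\infty\le H_t\le2\varphi_\infty$, then $\kappa_tH_t/\sigma\to\infty$.
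- If $H_t\le2\varphi_\infty$, then $|H_{t+1}-H_t|=o(\varphi_\infty)$.

By induction, $H_t\le(1+2\zeta)\varphi_\infty$ for all $t$, which maintains the hypothesis $\varphi_t\le3\varphi_\infty$. Also $H_t=(1+o(1))t\sigma$ up to the first time it exceeds $(1-\zeta)\varphi_\infty$. After that time it never falls below $(1-2\zeta)\varphi_\infty$. Letting $\zeta\to0$ finishes the proof. ∎

**Proof of Theorem 7.** Constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\eta$ and $c_0$. The constant $C$ is chosen large relative to them. Write $m=u^\top z$.

The halfspaces $\{m\ge0\}$ and $\{z^\top\theta^\star\ge0\}$ differ by two wedges, each of probability at most $\varphi/\pi$. The second halfspace has empirical mass $\alpha^\star$. So Lemmas 9 and 10 give, for every unit vector $u$,

$$\mathbb P_n(m\ge0)=\alpha^\star-\rho\varphi/\pi+O(\lambda\sqrt\varphi+\lambda^2). \tag{7}$$

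Now let $\bar\varphi<\varphi\le2\pi/3$, and let $S$ be a top set of $u$. Let $r\in[0,R]$ minimize $L_S(ru)$. We will show that $\|\Pi_uD\|\gtrsim\varphi$.

**Step I: the threshold is negative.** Since $\varphi>C(\lambda^2+\Delta_-)$, equation (7) gives

$$b:=k/n-\mathbb P_n(m\ge0)\asymp\Delta_++\varphi .$$

Thus $s<0$, the set $S$ contains every sample with $m_i\ge0$, and

$$\mathbb P_n(s<m<0)\le b\le\mathbb P_n(s\le m<0).$$

By (2), $s$ is bounded, so Lemma 9 gives $\mathbb P(s\le m<0)\asymp|s|$. By Lemma 10, this probability differs from $b$ by $O(\lambda\sqrt{|s|}+\lambda^2)$. Since $b\gtrsim C\lambda^2$, we conclude that

$$|s|\asymp\Delta_++\varphi .$$

**Step II: the loss concentrates near the boundary.** Put $a=\min\{1,1/r\}$. We claim that $a\lesssim|s|+1/R$. This is clear if $r=R$.

If $r<R$, optimality of $r$ gives $\sum_{i\in S}w(rm_i)m_i\le0$. Comparing the positive and negative terms yields

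$$w(1)\,\frac a2\;\mathbb P_n(a/2\le m\le a)\le|s|\,b\lesssim s^2 .$$

By Lemmas 9 and 10, either $a\lesssim\lambda^2\lesssim|s|$, or $\mathbb P_n(a/2\le m\le a)\gtrsim a$. In both cases $a\lesssim|s|$.

**Step III: the force exceeds the noise.** We have $w\ge1/2$ on negative arguments, $|s|\gtrsim\varphi$, and $\sin\varphi\asymp\varphi$. Therefore

$$F\gtrsim\sin\varphi\cdot\Pr(s\le g\sin\varphi<0)\gtrsim\varphi .$$

For the logistic loss, $w(rm)>\beta$ implies $rm<\log(1/\beta)$. So the sets in (3) satisfy $\mathbb P(A_\beta)\lesssim|s|+a(1+\log(1/\beta))$. Lemma 10 then gives

$$\|N\|\lesssim\lambda\sqrt{|s|+a}\lesssim\lambda\sqrt{\Delta_++\varphi+1/R}\lesssim\varphi/\sqrt C .$$

Since $\lambda^2\le\varphi/C$, Lemma 3 yields $\|\Pi_uD\|\gtrsim\varphi$.

**Step IV: conclusion.** At a fixed point $\theta$, the value $r=\|\theta\|$ minimizes $L_S(ru)$ and $\Pi_uD=0$. This proves the first claim.

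By Lemma 10(b), both $L_S$ and $\nabla L_S$ are $K$-Lipschitz. Move from $ru$ a distance $\beta$ in the direction $\Pi_uD$, and project onto $\mathcal B$. The projection moves the point by at most $\beta^2/(2R)\le\beta^2/2$. So $L_S$ decreases by at least $\beta\|\Pi_uD\|-K\beta^2$. The best choice of $\beta$ gives a decrease $\gtrsim\varphi^2\gtrsim\lambda^4$.

By Lemma 4, all iterates have angle at most $2\pi/3$. Hence each round $t\ge1$ with $\varphi(\theta_t)>\bar\varphi$ has $L(\theta_t)-L(\theta_{t+1})\gtrsim\lambda^4$. The sequence $L(\theta_t)$, $t\ge1$, is non-increasing and lies in $[0,\log2]$. There are thus $O(\lambda^{-4})$ such rounds. For small $\varepsilon_0$, this is at most $\varepsilon^{-4}\le(n/d)^2$. ∎

**Proof of Corollary 8.** On $\mathcal E$, we have $\alpha^\star\in[1/2,1-\eta/2]$ once $\varepsilon$ is small. The run with $k=\alpha^\star n$ has $\Delta=0$ and $1/R\le\lambda^2$. By Lemma 4 and Theorem 7 with $c_0=\eta/2$, it contains an iterate with angle $O(\lambda^2)$.

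Count a sample as a training error when its margin is negative. By (7), that iterate has training error $1-\alpha^\star+O(\lambda^2)$. Applying (7) to the returned iterate, whose angle is $\varphi$, gives $\rho\varphi/\pi\le O(\lambda\sqrt\varphi+\lambda^2)$. Hence $\varphi=O(\lambda^2)$. ∎
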